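# On the Pass Complexity of Second-Order Certified Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many passes over the retained data are needed to remove training points from a linear model with a certificate. For quasi-self-concordant losses, the Newton method of Doikov and Koloskova (2026) needs $O(\kappa)$ passes plus a logarithm of the accuracy, where $\kappa$ is a normalized prediction error on the removed data. Known acceleration schemes need $\tilde O(\kappa^{2/3})$ passes, and this exponent is optimal for ball-oracle methods.

We show that $\tilde O(\sqrt\kappa)$ passes suffice in every dimension $d$. Our method has the same $O(d^2)$ memory as Newton's method and, up to logarithms, the same arithmetic cost per pass. When $d\ge\kappa^4$, the number of passes is polylogarithmic. The result covers all quasi-self-concordant losses, with a quadratic regularizer or any power $p\ge2$ of a Euclidean norm. The main tool is a dual Newton step that uses a sketch of the hat matrix to anticipate changes of curvature.

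## 1 Introduction

### 1.1 Certified Unlearning and Data Passes

A model $x_F^\star$ has been trained on $N$ points, and a deletion request leaves $n$ of them. Retraining would produce a model $x_f^\star$. An unlearning algorithm should reach nearly the same outcome at a lower cost.

Let $y$ be the output of a randomized algorithm started at $x_F^\star$. Let $y^\star$ be its output when it is started at $x_f^\star$ with nothing to delete. The algorithm is *$(q,\delta)$-unlearning* if, for all measurable $Y$,
$$
\mathbb P(y\in Y)\le e^q\,\mathbb P(y^\star\in Y)+\delta,\qquad 
\mathbb P(y^\star\in Y)\le e^q\,\mathbb P(y\in Y)+\delta . \tag{1}
$$
As in Doikov and Koloskova (2026), we also require
$$
\mathbb E\|y-x_f^\star\|\le\epsilon. \tag{2}
$$

Those authors obtain (1) and (2) by running a regularized Newton method and adding Gaussian noise. Each iteration is one pass over the retained data, with $O(d^2)$ memory and $O(nd^2)$ operations. Their main complexity theorem bounds the number of passes by $O(\kappa)$ plus a logarithmic term, where $\kappa$ is defined in (4).

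The best dimension-free bound we know of is $\tilde O(\kappa^{2/3})$, from the accelerated methods of Carmon et al. (2020) and Doikov (2025). Carmon et al. also prove that the exponent $2/3$ is optimal for methods that see the objective only through small balls.

Other known bounds grow with the size of the problem. Adil et al. (2021) and Ene et al. (2025) multiply an $\ell_\infty$ analogue of $\kappa$ by $n^{1/3}$ and $d^{1/3}$, respectively. For linear programs, $\tilde O(\sqrt d)$ passes suffice in $\tilde O(d^2)$ memory (Lee and Sidford, 2019; Liu et al., 2020).

### 1.2 Contributions

A pass over the data reveals more than a gradient and a Hessian. We use the extra information to go below the exponent $2/3$.

- We prove a **trade-off between passes and memory** (Theorem 3.3). For every $r\ge1$, memory $\tilde O(d^2+dr^4)$ allows $\tilde O(1+(\kappa/r)^{2/3})$ passes. It rests on a new sketched dual Newton step (Lemma A.1).

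- With the **memory of Newton's method**, we obtain
$$\tilde O\big(\min\{1+\kappa^{2/3}d^{-1/6},\ \sqrt d\}\big)\le\tilde O(1+\sqrt\kappa)$$
passes (Theorem 3.5). To our knowledge, no dimension-free exponent below $2/3$ was known in this memory, even for ridge-regularized logistic regression.

- The **certificate is unchanged** (Corollary 3.6). The sketches affect the running time but never the validity of (1). The parameters $(q,\delta,\epsilon)$ enter only through an additive logarithm.

| Method | Passes, without the accuracy term | Memory |
|---|---|---|
| Doikov and Koloskova (2026) | $O(\kappa)$ | $O(d^2)$ |
| Carmon et al. (2020), Doikov (2025) | $\tilde O(\kappa^{2/3})$ | $O(d^2)$ |
| Theorem 3.5, any $d$ | $\tilde O(\kappa^{1/2})$ | $O(d^2)$ |
| Theorem 3.5, $d\ge\kappa^4$ | $\tilde O(1)$ | $O(d^2)$ |

We need one assumption that Doikov and Koloskova do not (Assumption 2.2). It holds for their main example, the quadratic regularizer, and for the standard uniformly convex regularizers of every degree. It excludes $\ell_1$ terms and constraints. Our constants are large, and we do not claim that the exponent $1/2$ is optimal.

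### 1.3 Notation

We write $|x|$ for the standard Euclidean norm and $\|x\|_S=\langle Sx,x\rangle^{1/2}$ for $S\succ0$. For a differentiable convex function $h$, put
$$
D_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle,\qquad \bar\beta_h(x,y)=D_h(x,y)+D_h(y,x).
$$

A *pass* reads the retained points once, in a fixed order. *Memory* counts stored real numbers, and arithmetic is exact. Univariate operations on the loss (derivatives, monotone equations, one-dimensional integrals) have unit cost. They need no access to the data.

Constants in $O(\cdot)$ depend only on the parameters $p$ and $\chi$ below. The notation $\tilde O(\cdot)$ also hides powers of $\log(2+d+\kappa)$.

## 2 Optimization Problem

Let $a_1,\dots,a_n\in\mathbb R^d$ be the retained points. Assume that $B=\sum_{i\le n}a_ia_i^\top\succ0$, and put $\|\cdot\|=\|\cdot\|_B$ and $\|\cdot\|_*=\|\cdot\|_{B^{-1}}$. The retrained model $x_f^\star$ minimizes
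$$
f_\psi(x)=f(x)+\psi(x),\qquad f(x)=\frac1n\sum_{i=1}^n\ell(\langle a_i,x\rangle).
$$
The regularizer is uniformly convex of degree $p\ge2$ with constant $\mu>0$:
$$
\bar\beta_\psi(x,y)\ge\mu\|x-y\|^p. \tag{3}
$$

Let $\bar f$ be the average loss on the removed points, and let $\gamma=(N-n)/N$. The initial model $x_F^\star$ minimizes $(1-\gamma)f+\gamma\bar f+\psi$. Its *prediction error* on the removed data is $\pi=\|\nabla\bar f(x_F^\star)+\nabla\psi(x_F^\star)\|_*$. With $M$ from Assumption 2.1, define
$$
R=\Big[\frac{\gamma\,\pi}{(1-\gamma)\mu}\Big]^{\frac1{p-1}},\qquad \boxed{\kappa=MR}. \tag{4}
$$
The optimality condition for $x_F^\star$ gives
$$
\|\nabla f_\psi(x_F^\star)\|_*=\tfrac{\gamma}{1-\gamma}\pi=\mu R^{p-1}. \tag{5}
$$

### 2.1 Examples and Assumptions

**Assumption 2.1 (Quasi-self-concordance; Bach, 2010).** The loss $\ell\in C^3$ is convex, and $|\ell'''|\le M\ell''$ for some $M>0$.

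The logistic and exponential losses satisfy this with $M=1$. We assume no upper bound on $\ell''$ and nothing about the distribution of the data.

**Assumption 2.2 (Euclidean regularizer).** We have $\psi\in C^2$, and there are known $C\succ0$, $\nu>0$ and $\chi\ge1$ such that, for all $x$,
$$
\nu\|x\|_C^{p-2}\,C\preceq\nabla^2\psi(x)\preceq\chi\nu\|x\|_C^{p-2}\,C .
$$

**Example.** Every strongly convex quadratic satisfies this with $p=2$ and $\chi=1$. The function $\frac\nu p\|x\|_C^p$ satisfies it with $\chi=p-1$. The matrix $C$ need not be related to $B$, and neither condition number enters our bounds.

Replacing $(C,\nu)$ by $(tC,\nu t^{-p/2})$ preserves Assumption 2.2. After one pass to compute $B$, we may therefore assume that
$$
B\preceq C,\qquad \|s\|=\|s\|_C=1\ \text{ for some } s. \tag{6}
$$

## 3 Algorithm

Our outer loop keeps the loss exact and replaces the regularizer by a quadratic:
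$$
m_k(x)=f(x)+\langle\nabla\psi(x_k),x\rangle+\tfrac{L_k}{2}\|x-x_k\|_C^2 .
$$
Put $g_k=\|\nabla f_\psi(x_k)\|_{C^{-1}}$, and fix the constant $\theta=24^{2-p}/(16\chi)$.

> **Algorithm 1: Certified Unlearning in Few Passes**
>
> **Init:** Set $x_0=x_F^\star$ and $k=0$. Fix $\varepsilon,\sigma>0$.
>
> 1. If $g_k\le\theta\nu\varepsilon^{p-1}$, go to step 4.
> 2. Find $R_k>0$ with $L_kR_k=g_k$, where $L_k=\chi\nu(\|x_k\|_C+2R_k)^{p-2}$.
> 3. Find $x_{k+1}$ with $\|\nabla m_k(x_{k+1})\|_{C^{-1}}\le\theta g_k$. Increase $k$ and go to step 1.
> 4. Return $y=x_k+\xi$, where $\xi\sim\mathcal N(0,\sigma^2B^{-1})$.

**Lemma 3.1.** *Algorithm 1 stops after $O(\log(2+R/\varepsilon))$ iterations, at a point with $\|x_k-x_f^\star\|\le\varepsilon$. At every iteration, $MR_k\le\kappa(1-2\theta)^{k/(p-1)}$.*

To normalize step 3, let $P(x)=\frac{M^2}{L_k}m_k(x_k+C^{-1/2}x/M)$. Rename $C^{-1/2}a_i$ as $a_i$, and let $A$ be the matrix with these rows. With $\tau=MR_k$, we get
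$$
\begin{gathered}
P(x)=\sum_{i=1}^n\phi_i(\langle a_i,x\rangle)+\tfrac12|x|^2+(\text{affine}),\\
A^\top A\preceq I,\qquad|\phi_i'''|\le\phi_i'',\qquad|\nabla P(0)|\le\tau .
\end{gathered}\tag{7}
$$
Each $\phi_i$ is a shifted and rescaled copy of $\ell$, and its shift is computed when row $i$ is read. To *solve* (7) means to find $x$ with $|\nabla P(x)|\le\theta\tau$. If $\tau\le\theta$, one Newton step solves it, by (A.2) below.

### 3.1 Newton Method Baseline

Theorem 3.2 of Doikov and Koloskova (2026) reaches $\|x-x_f^\star\|\le\varepsilon$ in
$$
K=O\big(\kappa+\log(2+R/\varepsilon)\big)\tag{8}
$$
passes. Their statement prints the exponent $1/p$ where (4) has $1/(p-1)$. This is a misprint: their proof gives (8), and the printed version fails on the following example.

Take $d=1$, the logistic loss, the retained point $1$, the removed point $-1$, and $\psi(x)=\frac\mu2(x-2/\mu)^2$. As $\mu\to0$, we have $x_F^\star\sim\frac3{2\mu}$, $x_f^\star\sim\frac1\mu$ and $\kappa\sim\frac1{2\mu}$. Their steps have length at most $1/M=1$, so $\Omega(\kappa)$ steps are needed.

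There is an easy way to save passes by using more memory. At most $dr^2$ points have $\|a_i\|_*>1/r$. One can store them and treat their losses as part of $\psi$. The remaining loss is quasi-self-concordant with constant $M/r$, so the known methods run with $\kappa/r$ in place of $\kappa$. This takes $d^2r^2$ memory, so within $O(d^2)$ memory it gains only a constant.

### 3.2 Dual Newton Method with a Sketched Hat Matrix

We obtain the same factor $r$ from about $dr^4$ stored numbers. Suppose that the suitably normalized dual gap is at most $r^2$. The optimal dual correction then splits into two parts. On the first part, the quadratic model is accurate. The second part has $\ell_1$-norm $O(r^2)$.

The first part can be eliminated with one $d\times d$ matrix $H$. What remains is a game between two $\ell_1$-balls, coupled by the hat matrix $AH^{-1}A^\top$. To solve this game, it is enough to know the entries of that matrix within $O(r^{-2})$. We estimate them from Johnson–Lindenstrauss sketches whose lengths are proportional to the diagonal entries, and these entries sum to at most $d$.

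Sketching a Gram matrix in the dual and refining iteratively goes back to Zhang et al. (2013). Yang et al. (2015) exploit dual sparsity in such sketches, and Pilanci and Wainwright (2016) refine sketches in the primal. Our additions are the splitting above and the variable sketch lengths. We run the resulting step inside an accelerated proximal point method (Güler, 1992), following the general plan of Monteiro and Svaiter (2013) and Carmon et al. (2020).

**Proposition 3.2.** *Let $\tau>\theta$, $r\ge1$ and $T=\lceil(\tau/r)^{2/3}\rceil$. There is a randomized method that always solves (7), uses $O(d^2+dr^4\log(2+d\tau))$ memory, and makes $O(T\log(2T)\log(2+\tau))$ passes in expectation. Up to logarithmic factors, each pass costs $O(nd^2+dr^8)$ operations.*

**Theorem 3.3.** *Let Assumptions 2.1 and 2.2 hold, and let $r\ge1$. Algorithm 1 can be run in $O(d^2+dr^4\log(2+d\kappa))$ memory so that it always reaches $\|x_k-x_f^\star\|\le\varepsilon$, and its number of passes $K$ satisfies*
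$$
\mathbb EK=O\Big(\Big[1+\Big(\frac\kappa r\Big)^{2/3}\Big]\log^2(2+\kappa)+\log\Big(2+\frac R\varepsilon\Big)\Big).
$$

Within $O(d^2)$ memory we can take $r\approx d^{1/4}$, so this bound improves as the dimension grows. For small $d$ we use path following instead. The next proposition is auxiliary. Its rate is the one known for linear programs, and we claim no novelty for it. We include a proof because we need it for general losses.

**Proposition 3.4.** *For $\tau>\theta$, problem (7) can be solved deterministically in $O(\sqrt d\log^5(2+d\tau))$ passes, with $O(d^2)$ memory and $O(nd^2)$ operations per pass.*

The two bounds meet at $d=\kappa$, which gives our main result.

**Theorem 3.5.** *Let Assumptions 2.1 and 2.2 hold. Algorithm 1 can be run with $O(d^2)$ memory and $\tilde O(nd^2)$ operations per pass so that it always reaches $\|x_k-x_f^\star\|\le\varepsilon$, and*
$$
\mathbb EK=\tilde O\Big(\min\Big\{1+\frac{\kappa^{2/3}}{d^{1/6}},\ \sqrt d\Big\}\Big)+O\Big(\log\Big(2+\frac R\varepsilon\Big)\Big).
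$$
*Moreover, uniformly in $n$ and $d$,*
$$
\boxed{\ \mathbb EK=O\Big((1+\sqrt\kappa)\log^6(2+\kappa)+\log\Big(2+\frac R\varepsilon\Big)\Big).\ }\tag{9}
$$

### 3.3 Certified Unlearning Guarantee

We use the anisotropic Gaussian mechanism of Doikov and Koloskova (2026) without change.

**Corollary 3.6.** *Let $q,\delta\in(0,1)$ and $\epsilon>0$. Set*
$$
\varepsilon=\epsilon\Big(1+\frac{8d\ln(2/\delta)}{q^2}\Big)^{-1/2},\qquad\sigma=\frac\varepsilon q\sqrt{8\ln(2/\delta)} .
$$
*Then Algorithm 1, run as in Theorem 3.5, satisfies (1) and (2). Its expected number of passes is*
$$
O\Big((1+\sqrt\kappa)\log^6(2+\kappa)+\log\Big(2+\frac{R\,d\ln(2/\delta)}{q\,\epsilon}\Big)\Big).
$$

## References

- Adil, D., Bullins, B., Sachdeva, S. (2021). Unifying width-reduced methods for quasi-self-concordant optimization. arXiv:2107.02432.
- Bach, F. (2010). Self-concordant analysis for logistic regression. *Electronic Journal of Statistics* 4.
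- van den Brand, J., Song, Z., Weng, A. (2026). Computing flows in subquadratic space. arXiv:2605.09547.
- Carmon, Y., Jambulapati, A., Jiang, Q., Jin, Y., Lee, Y. T., Sidford, A., Tian, K. (2020). Acceleration with a ball optimization oracle. arXiv:2003.08078.
- Challis, E., Barber, D. (2013). Gaussian Kullback–Leibler approximate inference. *JMLR* 14.
- Doikov, N. (2025). Minimizing quasi-self-concordant functions by gradient regularization of Newton method. *Mathematical Programming*. arXiv:2308.14742.
- Doikov, N., Koloskova, A. (2026). On optimization complexity of second-order certified unlearning. arXiv:2607.20192.
- Ene, A., Nguyen, T. D., Vladu, A. (2025). Quasi-self-concordant optimization with Lewis weights. arXiv:2510.22088.
- Güler, O. (1992). New proximal point algorithms for convex minimization. *SIAM Journal on Optimization* 2.
- Lee, Y. T., Sidford, A. (2019). Solving linear programs with $\sqrt{\mathrm{rank}}$ linear system solves. arXiv:1910.08033.
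- Liu, S. C., Song, Z., Zhang, H., Zhang, L., Zhou, T. (2020). Space-efficient interior point method, with applications to linear programming and maximum weight bipartite matching. arXiv:2009.06106.
- Monteiro, R. D. C., Svaiter, B. F. (2013). An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization* 23.
- Pilanci, M., Wainwright, M. J. (2016). Iterative Hessian sketch: fast and accurate solution approximation for constrained least-squares. *JMLR* 17.
- Wainwright, M. J. (2019). *High-Dimensional Statistics*. Cambridge University Press.
- Yang, T., Zhang, L., Jin, R., Zhu, S. (2015). Theory of dual-sparse regularized randomized reduction. arXiv:1504.03991.
- Zhang, L., Mahdavi, M., Jin, R., Yang, T., Zhu, S. (2013). Recovering the optimal solution by dual random projection. arXiv:1211.3046.

## A Proofs

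If $|\varphi'''|\le\varphi''$, then integration gives the standard estimates, for $|t|\le1$:
$$
e^{-1}\varphi''(z)\le\varphi''(z+t)\le e\,\varphi''(z),\qquad|\varphi'(z+t)-\varphi'(z)-\varphi''(z)t|\le\varphi''(z)t^2 .\tag{A.1}
$$
In (7) we have $|a_i|\le1$, $\sum_i|a_i|^2\le d$ and $\nabla^2P\succeq I$. Let $s=-\nabla^2P(x)^{-1}\nabla P(x)$, and suppose that $\|s\|_{\nabla^2P(x)}\le1$. Then $|\langle a_i,s\rangle|\le1$ for all $i$, and (A.1) gives
$$
|\nabla P(x+s)|\le\sum_i\phi_i''(\langle a_i,x\rangle)\langle a_i,s\rangle^2\le\|\nabla P(x)\|^2_{\nabla^2P(x)^{-1}} .\tag{A.2}
$$

### A.1 Proof of Lemma 3.1

For $x,s\in\mathbb R^d$, put $\bar H=\int_0^1\nabla^2\psi(x+ts)\,dt$. The inequality $\|x+ts\|_C\ge(\|x\|_C+\|s\|_C)/6$ holds for $t\in[0,\frac14]$ if $\|s\|_C\le2\|x\|_C$, and for $t\in[\frac34,1]$ otherwise. Hence
$$
\tfrac14 6^{2-p}\nu(\|x\|_C+\|s\|_C)^{p-2}C\preceq\bar H\preceq\chi\nu(\|x\|_C+\|s\|_C)^{p-2}C.\tag{A.3}
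$$
The upper bound, with $x=0$ and the vector $s$ from (6), shows that $\mu\le\chi\nu$. The lower bound and convexity of $f$ show that $g_k\ge\theta\nu\|x_k-x_f^\star\|_C^{p-1}$. Since $B\preceq C$, the stopping rule implies $\|x_k-x_f^\star\|\le\varepsilon$.

Now take $x=x_k$ and $s=x_{k+1}-x_k$. Strong convexity of $m_k$ gives $\|s\|_C\le(1+\theta)R_k$, so $0\preceq\bar H\preceq L_kC$. Also,
$$
\nabla f_\psi(x_{k+1})=\nabla m_k(x_{k+1})-(L_kC-\bar H)s .
$$
If $\|s\|_C\le R_k/2$, then $g_{k+1}\le(\theta+\frac12)g_k$. Otherwise (A.3) gives $\bar H\succeq4\theta L_kC$, and so $g_{k+1}\le[\theta+(1-4\theta)(1+\theta)]g_k$. In both cases $g_{k+1}\le(1-2\theta)g_k$.

By (5) and (6), $g_0\le\mu R^{p-1}\le\chi\nu R^{p-1}$, which bounds the number of iterations. Step 2 gives $g_k\ge\chi\nu R_k^{p-1}\ge\mu R_k^{p-1}$, which bounds $R_k$. ∎

### A.2 The Sketched Dual Step

Consider the function
$$
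Q(x)=\sum_{i=1}^n\varphi_i(\langle a_i,x\rangle)+\tfrac12\|x\|_S^2-\langle c,x\rangle,\tag{A.4}
$$
where $A^\top A\preceq I\preceq S$, $\varphi_i''\ge1$ and $|\varphi_i'''|\le\varphi_i''$. Let $x^*$ be its minimizer, and put $z^*=Ax^*$. The dual objective is
$$
\mathcal D(\alpha)=\sum_i\varphi_i^*(\alpha_i)+\tfrac12\|c-A^\top\alpha\|_{S^{-1}}^2 .
$$
For $\alpha\in\mathbb R^n$, define
$$
x(\alpha)=S^{-1}(c-A^\top\alpha),\quad\zeta_i=(\varphi_i^*)'(\alpha_i),\quad w_i=\varphi_i''(\zeta_i),\quad\rho=\nabla\mathcal D(\alpha)=\zeta-Ax(\alpha).
$$
Direct expansion gives the dual gap
$$
\mathcal G(\alpha):=\mathcal D(\alpha)+Q(x^*)=\sum_iD_{\varphi_i}(z_i^*,\zeta_i)+\tfrac12\|x(\alpha)-x^*\|_S^2 .\tag{A.5}
$$
It vanishes at $\alpha_i^*=\varphi_i'(z_i^*)$. Since $\nabla^2\mathcal D\preceq2I$, we have $|\rho|^2\le4\mathcal G(\alpha)$.

We cannot store $\alpha$. We call it *available* if $\alpha_i$ can be recomputed from memory when row $i$ is read. Such replay is a standard device in streaming solvers (Liu et al., 2020; van den Brand et al., 2026).

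**Lemma A.1.** *Let $\alpha$ be available, let $r,k_0\ge1$, and let $0<\Lambda\le r^2$. There is a procedure with the following properties.*

1. *It uses four passes, $O(d^2+k_0dr^4)$ temporary memory and, up to logarithms, $O(k_0(nd^2+dr^8))$ operations besides the replay of $\alpha$.*
2. *It either aborts, or makes a vector $\alpha^+$ available by keeping $O(d+d\Lambda)$ further numbers.*
3. *It draws at most one sketch, which is accurate in the sense of (A.10) with probability at least $1-4(96dr^2)^2e^{-k_0/8}$.*
4. *If $\mathcal G(\alpha)\le\Lambda$, it does not abort. If the sketch is also accurate, then $\mathcal G(\alpha^+)\le\frac{31}{32}\Lambda$.*

**Proof.** Define
$$
\mathcal I=\{i:\ |a_i|^2>1/(32\Lambda)\ \text{ or }\ |\rho_i|>1/4\}.
$$
The procedure aborts if $|\mathcal I|>96d\Lambda$. Its resource bounds and the accuracy of its sketch do not depend on the gap. For the analysis of progress, assume that $\mathcal G:=\mathcal G(\alpha)\le\Lambda$. Then $|\mathcal I|\le32d\Lambda+64\Lambda$, so there is no abort.

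*Step 1: splitting the optimal correction.* Put $h_i(s)=\varphi_i^*(\alpha_i+s)-\varphi_i^*(\alpha_i)-\zeta_is$. Then
$$
\mathcal D(\alpha+s)-\mathcal D(\alpha)=\langle\rho,s\rangle+\tfrac12\|A^\top s\|_{S^{-1}}^2+\sum_ih_i(s_i).\tag{A.6}
$$
The function $1/h_i''$ equals $w_i$ at zero. Its derivative is a value of $\varphi_i'''/\varphi_i''$, so it is $1$-Lipschitz. Integration, using $sh_i'(s)-h_i(s)=\int_0^sth_i''(t)\,dt$, gives
$$
\begin{aligned}
|s|\le w_i/2&\ \Longrightarrow\ h_i(s)\le s^2/w_i,\\
|s|\le w_i&\ \Longrightarrow\ h_i(s)\ge s^2/(4w_i),\\
|s|>w_i&\ \Longrightarrow\ |h_i'(s)|>\ln2\ \text{ and }\ sh_i'(s)-h_i(s)\ge|s|/4 .
\end{aligned}\tag{A.7}
$$
Write $s^*=\alpha^*-\alpha=u^*+v^*$, where $v^*$ keeps exactly the coordinates with $|s_i^*|>w_i$. We have
$$
h_i'(s_i^*)=z_i^*-\zeta_i,\qquad s_i^*h_i'(s_i^*)-h_i(s_i^*)=D_{\varphi_i}(z_i^*,\zeta_i).
$$
So (A.5) and (A.7) give $\|v^*\|_1\le4\Lambda$. For $i\notin\mathcal I$,
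$$
|z_i^*-\zeta_i|\le|\rho_i|+|a_i|\,|x(\alpha)-x^*|\le\tfrac14+\tfrac14<\ln2 .
$$
Hence $v^*$ is supported on $\mathcal I$.

*Step 2: a game on $\mathcal I$.* Let $W=2\operatorname{diag}(w)$. Let $\Omega$ be the set of pairs $\omega=(v,b)$ of vectors supported on $\mathcal I$ with $\|v\|_1\le4\Lambda$ and $\|b\|_1\le\Lambda$. Define
$$
\begin{aligned}
\mathcal M(u,v)&=\langle\rho,u+v\rangle+\tfrac12\|A^\top(u+v)\|_{S^{-1}}^2+\tfrac12\|u\|_{W^{-1}}^2+\sum_ih_i(v_i),\\
\mathcal L(u,v,b)&=\mathcal M(u,v)+\langle b,W^{-1}u\rangle .
\end{aligned}
$$
By (A.6) and (A.7), $\mathcal M(u^*,v^*)\le-\mathcal G$. Since $\|W^{-1}u^*\|_\infty\le\frac12$,
$$
\mathcal L(u^*,v^*,b)\le-\mathcal G+\Lambda/2\qquad\text{whenever }\|b\|_1\le\Lambda.\tag{A.8}
$$

Put $H=S+A^\top WA$, $\Pi=AH^{-1}A^\top$ and $\bar\rho=\rho-\Pi W\rho$. Let $u(\omega)$ minimize $\mathcal L(\cdot,v,b)$ over $\mathbb R^n$. Write $\Delta=S^{-1}A^\top(u(\omega)+v)$ and $\psi^\circ=\rho+A\Delta$. The stationarity condition in $u$ gives
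$$
u(\omega)=-b-W\psi^\circ,\qquad\Delta=H^{-1}A^\top(v-b-W\rho),\qquad\psi^\circ=\bar\rho+\Pi(v-b).\tag{A.9}
$$
In particular, $u(\omega)$ is affine in $\omega$. On the coordinates in $\mathcal I$, define
$$
\mathcal F(\omega)=(\nabla_v\mathcal L,-\nabla_b\mathcal L)\big|_{u=u(\omega)}=\big(\psi^\circ+h'(v),\ \psi^\circ+W^{-1}b\big).
$$
This map is $3$-Lipschitz, because $0\preceq\Pi\preceq I$, $0<h_i''\le1$ and $W\succeq I$.

*Step 3: the sketch.* Let $\hat a_i=H^{-1/2}a_i$. Then $\Pi_{ij}=\langle\hat a_i,\hat a_j\rangle$, $|\hat a_i|\le1$ and $\sum_i|\hat a_i|^2\le d$. For $i\in\mathcal I$, let $k_i$ be the least power of two with
$$
k_i\ge k_0\max\{1,(400\Lambda|\hat a_i|)^2\}.
$$
Draw independent standard Gaussian vectors $\xi_1,\xi_2,\ldots\in\mathbb R^d$; only $O(k_0r^4)$ of them are needed. For each $i\in\mathcal I$, store $\langle\xi_l,\hat a_i\rangle$ for $l\le k_i$. The Gaussian vectors and these numbers take $O(k_0dr^4)$ memory. Define
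$$
\tilde\Pi_{ij}=\frac1k\sum_{l\le k}\langle\xi_l,\hat a_i\rangle\langle\xi_l,\hat a_j\rangle,\qquad k=\min\{k_i,k_j\}.
$$

A chi-square variable $Z$ with $k$ degrees of freedom satisfies $\mathbb P(|Z/k-1|>t)\le2e^{-kt^2/8}$ for $0<t\le1$ (Wainwright, 2019, Example 2.11). Suppose that $k_i\le k_j$, and take $t=\sqrt{k_0/k_i}$. By polarization, $|\tilde\Pi_{ij}-\Pi_{ij}|\le t|\hat a_i||\hat a_j|$ except with probability $4e^{-k_0/8}$. A union bound gives, with the probability claimed,
$$
|\tilde\Pi_{ij}-\Pi_{ij}|\le1/(400\Lambda)\qquad\text{for all }i,j\in\mathcal I.\tag{A.10}
$$
The matrix $\tilde\Pi$ is never formed. By grouping the indices with equal $k_i$, we multiply by it in time nearly linear in $\sum_ik_i$.

*Step 4: solving the game in memory.* Let $\tilde{\mathcal F}$ be $\mathcal F$ with $\Pi(v-b)$ replaced by $\tilde\Pi(v-b)$. Under (A.10), $\|\tilde{\mathcal F}-\mathcal F\|_\infty\le1/80$ on $\Omega$. The $\ell_1$-diameter of $\Omega$ is at most $10\Lambda$.

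Take $J=\lceil(2400\Lambda)^2\rceil$ and $\varsigma=1/(3\sqrt J)$. From $\omega_0=0$, iterate
$$
\omega_{j+1}=\operatorname{proj}_\Omega\big(\omega_j-\varsigma\tilde{\mathcal F}(\omega_j)\big).
$$
For $\omega\in\Omega$, the projection inequality reads
$$
2\varsigma\langle\tilde{\mathcal F}(\omega_j),\omega_{j+1}-\omega\rangle\le|\omega_j-\omega|^2-|\omega_{j+1}-\omega|^2-|\omega_{j+1}-\omega_j|^2 .
$$
Replacing $\tilde{\mathcal F}(\omega_j)$ by $\mathcal F(\omega_{j+1})$ changes the inner product by at most
$$
\frac\Lambda8+30\Lambda|\omega_{j+1}-\omega_j|\le\frac\Lambda8+\frac{|\omega_{j+1}-\omega_j|^2}{2\varsigma}+450\varsigma\Lambda^2 .
$$
Summing over $j$, we get
$$
\frac1J\sum_{j=1}^J\langle\mathcal F(\omega_j),\omega_j-\omega\rangle\le\frac\Lambda8+\frac{300\Lambda^2}{\sqrt J}\le\frac\Lambda4 .
$$

The function $\mathcal L$ is jointly convex in $(u,v)$ and linear in $b$, and its $u$-gradient vanishes at $u(\omega_j)$. Therefore
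$$
\mathcal L(u(\omega_j),v_j,b)-\mathcal L(u^*,v^*,b_j)\le\langle\mathcal F(\omega_j),\omega_j-(v^*,b)\rangle .
$$
Let $\bar\omega=(\bar v,\bar b)$ be the average of $\omega_1,\dots,\omega_J$, and let $\bar u=u(\bar\omega)$. Averaging, applying (A.8) and maximizing over $b$, we obtain
$$
\mathcal M(\bar u,\bar v)+\Lambda\max_{i\in\mathcal I}\frac{|\bar u_i|}{2w_i}\le-\mathcal G+\frac34\Lambda,\tag{A.11}
$$
where an empty maximum is zero.

*Step 5: the update.* Set
$$
\Theta=\max\{1,\|W^{-1}\bar u\|_\infty\},\qquad t=\frac1{8\Theta},\qquad\alpha^+=\alpha+t(\bar u+\bar v).
$$
We have $\frac t{1-t}|\bar u_i|\le\frac27w_i$. By convexity and (A.7),
$$
h_i(t\bar u_i+t\bar v_i)\le t\,h_i(\bar v_i)+(1-t)\,h_i\Big(\frac{t\bar u_i}{1-t}\Big)\le t\Big[h_i(\bar v_i)+\frac{\bar u_i^2}{4w_i}\Big].
$$
Let $\Delta$ correspond to $\bar\omega$. The quadratic term of (A.6) equals $\frac{t^2}2\|\Delta\|_S^2$, so
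$$
\mathcal G(\alpha^+)\le\mathcal G+t\big[\mathcal M(\bar u,\bar v)-\tfrac14|\Delta|^2\big].
$$
If $\Theta=1$, then (A.11) gives $\mathcal G(\alpha^+)\le\frac78\Lambda+\frac3{32}\Lambda=\frac{31}{32}\Lambda$.

Otherwise $\Theta=|\bar u_i|/(2w_i)>1$ for some $i$, and we claim that the bracket is at most $-\mathcal G+\frac34\Lambda-\Lambda\Theta$. For $i\in\mathcal I$, this follows from (A.11). For $i\notin\mathcal I$, (A.9) gives
$$
\Theta=|\rho_i+\langle a_i,\Delta\rangle|\le\tfrac14+|\Delta|/\sqrt{32\Lambda}.
$$
Then $|\Delta|^2\ge18\Lambda\Theta^2$, and the claim again follows from (A.11). Hence $\mathcal G(\alpha^+)\le(1-t)\Lambda+\frac34t\Lambda-\frac18\Lambda\le\frac78\Lambda$.

*Implementation.* The four passes are as follows.

1. Accumulate $A^\top\alpha$, $A^\top WA$ and $A^\top W\zeta$. These determine $x(\alpha)$, $H$ and $A^\top W\rho$.
2. Identify $\mathcal I$. For each $i\in\mathcal I$, store the sketch, $\alpha_i$, $\bar\rho_i$ and the shift that specifies $\varphi_i$. Step 4 then runs without the data.
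3. Compute $A^\top(\bar v-\bar b)$, and hence $\Delta$.
4. Compute $\Theta$.

By (A.9),
$$
\alpha_i^+=\alpha_i+t\big[\bar v_i-\bar b_i-2w_i\big(\zeta_i-\langle a_i,x(\alpha)-\Delta\rangle\big)\big].
$$
So it is enough to keep $t$, the vector $x(\alpha)-\Delta$, and the sparse vector $\bar v-\bar b$.

Building the sketch takes $O(k_0d^2r^4)$ operations, and Step 4 takes $O(r^4)$ products with $\tilde\Pi$. Since $n\ge d$ and $d^2r^4\le d^3+dr^8$, the operation count follows. ∎

### A.3 Proximal Steps

For $P$ as in (7) and $\lambda>0$, define
$$
E(y)=\min_x\Big[P(x)+\frac\lambda2|x-y|^2\Big],\qquad Y(x)=x+\frac{\nabla P(x)}\lambda .
$$
The Moreau envelope $E$ is convex, its gradient is $\lambda$-Lipschitz, and $\nabla E(Y(x))=\nabla P(x)$.

**Lemma A.2.** *Let $x,y\in\mathbb R^d$ and $0<\eta<1$. There is a procedure that makes $O(\log(2r/\eta))$ dual steps and $O(1)$ further passes, and returns a point $x'$. If $\bar\beta_E(y,Y(x))\le\lambda r^2/2$ and all its sketches are accurate, then $|Y(x')-y|\le\eta$.*

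**Proof.** Up to an additive constant, $Q(v)=\frac2\lambda P(v)+|v-y|^2$ has the form (A.4), with
$$
\varphi_i(t)=\tfrac2\lambda\phi_i(t)+\tfrac12t^2,\qquad S=(2+\tfrac2\lambda)I-A^\top A .
$$
Its gradient is $\nabla Q(v)=2(Y(v)-y)$. Put $\hat x=y-\nabla P(x)/\lambda$. For some constant $Q_0$,
$$
Q(v)=Q_0+\tfrac2\lambda D_P(v,x)+|v-\hat x|^2 .
$$

We start from the available vector $\alpha_i=\frac2\lambda\phi_i'(\langle a_i,x\rangle)+\langle a_i,\hat x\rangle$. Linearize $\phi_i$ at $\langle a_i,x\rangle$ and $t^2/2$ at $\langle a_i,\hat x\rangle$. This gives an affine minorant of $\varphi_i$ with slope $\alpha_i$. Substituting these minorants lowers $Q(v)$ by at most $\frac2\lambda D_P(v,x)+\frac12|v-\hat x|^2$, so the resulting function is at least $Q_0$.

The largest affine minorant with slope $\alpha_i$ is $\alpha_it-\varphi_i^*(\alpha_i)$, so $-\mathcal D(\alpha)\ge Q_0$. Since $Y(x^*)=y$, we have $x^*-\hat x=(\nabla P(x)-\nabla P(x^*))/\lambda$. Therefore
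$$
\mathcal G(\alpha)\le Q(x^*)-Q_0\le\tfrac2\lambda\big[\bar\beta_P(x^*,x)+\lambda|x^*-\hat x|^2\big]=\tfrac2\lambda\bar\beta_E(y,Y(x))\le r^2 .
$$

Apply Lemma A.1 with $\Lambda=r^2(31/32)^j$ for $j=0,1,\dots$, until the guaranteed gap is at most $\eta/6$. If a step aborts, return $x$. Otherwise, for the final $\alpha$, return the minimizer $x'$ of the quadratic
$$
\hat Q(v)=\tfrac12\sum_iw_i(\langle a_i,v\rangle-\zeta_i)^2+\tfrac12\|v-x(\alpha)\|_S^2 .
$$
By (A.5), $|z_i^*-\zeta_i|\le1$. So (A.1) gives $\hat Q(x')\le\hat Q(x^*)\le3\mathcal G(\alpha)$. The numbers $t_i=\langle a_i,x'\rangle-\zeta_i$ thus satisfy $\sum_iw_it_i^2\le\eta$, and in particular $|t_i|\le1$. Using $\nabla\hat Q(x')=0$ and (A.1),
$$
|\nabla Q(x')|=\Big|\sum_i\big[\varphi_i'(\zeta_i+t_i)-\alpha_i-w_it_i\big]a_i\Big|\le\eta .
$$
The replay data take $O(dr^2+d\log(2r/\eta))$ memory and are discarded on return. ∎

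### A.4 Proof of Proposition 3.2

We may assume that $r\le\max\{1,\tau\}$, since lowering $r$ to this value does not change $T$. Set
$$
\lambda=T(T+2),\qquad\beta=\frac T{T+2},\qquad\eta=\frac{c_0}{\tau T^3},
$$
where $c_0>0$ is small and depends only on $\theta$. Since $\tau>\theta$, the choice of $c_0$ makes $\eta$, $\eta\tau$ and $T^3\eta/\tau$ as small as we need.

In this subsection, $x^*$ minimizes $P$, and $x_k$ denotes the following inner sequence. Start from $x_0=s_0=0$. At step $k$, put $y_k=x_k+\beta s_k$, find $x_{k+1}$ with
$$
|Y(x_{k+1})-y_k|\le\eta,\tag{A.12}
$$
and set $s_{k+1}=x_{k+1}-x_k$. Writing $G_k=\nabla P(x_k)$, we have
$$
s_{k+1}=\beta s_k-G_{k+1}/\lambda+e_k,\qquad|e_k|\le\eta .\tag{A.13}
$$

*Convergence.* Let $v_k=x_k-x^*+Ts_k$ and $\Phi_k=P(x_k)-P(x^*)+\frac12|v_k|^2$. By strong convexity, $\Phi_0\le\tau^2$.

Abbreviate $s=s_{k+1}$ and $G=G_{k+1}$. By (A.13), $v_{k+1}+s+G/T=v_k+(T+2)e_k$. Hence
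$$
\tfrac12|v_{k+1}|^2+\langle s+G/T,v_{k+1}\rangle+\tfrac12|s+G/T|^2\le\big(1+\tfrac1{2T}\big)\tfrac12|v_k|^2+14T^3\eta^2 .
$$
Strong convexity gives
$$
\langle s+G/T,v_{k+1}\rangle\ge\langle G,s\rangle+\tfrac1T\Phi_{k+1}+\tfrac T2|s|^2,
$$
and convexity gives $\langle G,s\rangle\ge P(x_{k+1})-P(x_k)$. Together these yield
$$
\Big(1+\frac1T\Big)\Phi_{k+1}+\frac18\Big(T|s_{k+1}|^2+\frac{|G_{k+1}|^2}{T^2}\Big)\le\Big(1+\frac1{2T}\Big)\Phi_k+14T^3\eta^2 .\tag{A.14}
$$
It follows that
$$
\Phi_k\le\big(1-\tfrac1{4T}\big)^k\tau^2+56T^4\eta^2,\qquad|G_{k+1}|^2\le12T^2\Phi_k+112T^5\eta^2.
$$
So $|G_J|\le\theta\tau$ for a fixed $J=O(T\log2T)$. Summing (A.14) also gives
$$
\sum_{k=0}^J\Big(T|s_k|^2+\frac{|G_k|^2}{T^2}\Big)=O(\tau^2).\tag{A.15}
$$

*Total difficulty of the proximal steps.* Put
$$
d_k=y_k-Y(x_k)=\beta s_k-G_k/\lambda,\qquad b_k=\bar\beta_E(y_k,Y(x_k))\ge0.
$$
We claim that
$$
\sum_{k<J}b_k=O(\tau^2).\tag{A.16}
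$$
By (A.12), $|\nabla E(y_k)-G_{k+1}|\le\lambda\eta$. Therefore
$$
b_k\le\beta\langle G_{k+1}-G_k,s_k\rangle+\frac{|G_{k+1}-G_k|\,|G_k|}\lambda+\lambda^2\eta^2+|d_k|^2 .
$$
By (A.15) and $J=O(T^2)$, the last three terms sum to $O(\tau^2)$. For the first term, we sum by parts:
$$
\sum_{k<J}\langle G_{k+1}-G_k,s_k\rangle=\langle G_J,s_J\rangle+\sum_{k<J}\Big\langle\frac{G_{k+1}}T,\ T(s_k-s_{k+1})\Big\rangle .
$$
The boundary term is $O(\tau^2)$ because $|G_J|\le\tau$. By (A.13),
$$
T|s_k-s_{k+1}|\le2|s_k|+|G_{k+1}|/T+T\eta .
$$
Now Cauchy–Schwarz and (A.15) prove (A.16).

*Computing the steps.* To achieve (A.12), we try $l=1,2,4,\dots$ in turn. For a given $l$, put $y^j=Y(x_k)+\frac jld_k$. Starting from $x_k$, apply Lemma A.2 successively with the targets $y^1,\dots,y^l$. Then test (A.12) in one pass.

The numbers $\bar\beta_E(y^{j+1},y^j)$ are nonnegative and sum to $b_k/l$. If the current point satisfies $|Y(x)-y^j|\le\eta$, then smoothness of $E$ and $|d_k|=O(\tau)$ give
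$$
\bar\beta_E(y^{j+1},Y(x))\le\frac{b_k}l+\lambda\eta(2|d_k|+\eta)\le\frac{b_k}l+\frac\lambda4 .
$$
With accurate sketches, the trial therefore succeeds once $l\ge4b_k/(\lambda r^2)$. By (A.16) and $T^3\ge\tau^2/r^2$, the total number of calls to Lemma A.2 is
$$
O\Big(J+\frac{\tau^2}{\lambda r^2}\Big)=O(T\log2T).
$$
So a run with accurate sketches ends within a fixed budget of $J_*=O(T\log(2T)\log(2+\tau))$ dual steps.

Each dual step uses fresh randomness. For a suitable $k_0=O(\log(2+d\tau))$, the first $J_*$ sketches are all accurate with probability at least $1/2$. If the budget is exceeded, we restart. The expected number of runs is at most two. Every accepted step satisfies (A.12), so every completed run solves (7). The bounds on memory and operations follow from Lemmas A.1 and A.2. ∎

### A.5 Proof of Proposition 3.4

We follow a path of Gaussian variational approximations. The convex objective used for recentering is standard in approximate inference (Challis and Barber, 2013).

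*Step 1: clipping the curvature.* Write $P(x)=\sum_{i\le n+d}\varphi_i(\langle a_i,x\rangle)+(\text{affine})$. Here $\varphi_i(t)=\phi_i(t)+t^2/2$ for $i\le n$. The $d$ extra rows are those of $(I-A^\top A)^{1/2}$, with $\varphi_i(t)=t^2/2$. Let $x^*$ minimize $P$, and put $z_i^*=\langle a_i,x^*\rangle$. Then
$$
\sum_iz_i^*\big(\varphi_i'(z_i^*)-\varphi_i'(0)\big)=\bar\beta_P(x^*,0)\le\tau^2 ,
$$
and all terms are nonnegative. If $|z_i^*|\ge1$ and $t$ lies between $0$ and $z_i^*$, it follows that
$$
|\varphi_i''(t)-\varphi_i''(0)|\le|\varphi_i'(z_i^*)-\varphi_i'(0)|\le\tau^2.
$$
Put $\Gamma=e^2(1+\tau^2)$. By $\varphi_i''\ge1$ and (A.1), for every $i$ the ratio $\varphi_i''(t)/\varphi_i''(0)$ lies in $[\Gamma^{-1},\Gamma]$ whenever $t$ is within distance $1$ of the segment from $0$ to $z_i^*$.

Clip this ratio to $[\Gamma^{-1},\Gamma]$ for all $t$, keeping $\varphi_i(0)$ and $\varphi_i'(0)$. The resulting function $\hat P$ equals $P$ on the unit ball around $x^*$. With $H_0=\nabla^2P(0)$, we have
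$$
\Gamma^{-1}H_0\preceq\nabla^2\hat P\preceq\Gamma H_0,\qquad\|x^*\|_{H_0}^2\le\Gamma\tau^2\le\Gamma^2.
$$
Let $U(x)=\Gamma^{-2}\hat P(\Gamma H_0^{-1/2}x)$. Then $\Gamma^{-1}I\preceq\nabla^2U\preceq\Gamma I$, and the minimizer $x^\circ$ of $U$ satisfies $|x^\circ|\le1$.

It suffices to find $x$ with $|x-x^\circ|\le\theta\Gamma^{-3}$. At the corresponding point of $P$, the right side of (A.2) is at most $\theta^2\le\theta\tau$, so one Newton step finishes.

*Step 2: recentering.* For $t>0$, let $U_t=tU+\frac12|\cdot|^2$. Up to an affine term, $U_t$ is a sum of functions $u_i(\langle\tilde a_i,\cdot\rangle)$ with $\sup u_i''\le\Gamma^2\inf u_i''$. Let $\xi$ be a standard Gaussian vector. For a point $x$ and an invertible matrix $V$, define
$$
\operatorname{res}_t(x,V)=\big(V^\top\mathbb E\nabla U_t(x+V\xi),\ \ V^\top\mathbb E\nabla^2U_t(x+V\xi)V-I\big).
$$
We measure such pairs in the Euclidean norm, with the Frobenius norm on matrices. Put $l=\ln\Gamma$ and $\eta=c_1/l^2$, where $c_1$ is a small absolute constant.

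**Claim.** *If $|\operatorname{res}_t(x,V)|\le3\eta$, then $O(l^2)$ passes produce a pair with residual at most $\eta$. Moreover, some pair $(x_t,V_t)$ has zero residual and $|x-x_t|\le\|V_t\|_F$.*

For $h\in\mathbb R^d$ and symmetric $Z\succ0$, consider
$$
\Psi(h,Z)=\mathbb E\,U_t(x+V(h+Z\xi))-\ln\det Z .
$$
We work in the ball of radius $\varrho=c_2/l\le1/5$ around $(0,I)$. Put $\hat a_i=V^\top\tilde a_i$ and
$$
\bar w_i(h,Z)=\mathbb E\,u_i''\big(\langle\tilde a_i,x\rangle+\langle\hat a_i,h+Z\xi\rangle\big),\qquad\bar H=\sum_i\bar w_i\hat a_i\hat a_i^\top .
$$

Zero rows can be ignored. The variable $\langle\hat a_i,h+Z\xi\rangle/|\hat a_i|$ is normal, with mean within $\varrho$ of $0$ and standard deviation within $\varrho$ of $1$. Choose a centered interval of length $O(\sqrt l)$ outside which all such laws have mass at most $\Gamma^{-2}/4$. The outside contributes at most $\frac14\inf u_i''$ to $\bar w_i$. On the interval, for small $c_2$, the density is within a factor $3/2$ of the standard one.

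Hence $\bar w_i(h,Z)$ is within a factor $2$ of $\bar w_i(0,I)$. Since the residual is small, $\frac14I\preceq\bar H\preceq3I$ throughout the ball. The same tail truncation gives $\mathbb E[u_i''\langle v,\xi\rangle^2]\le O(l)\,\bar w_i|v|^2$ for every $v$.

The Hessian of $\Psi$ in a direction $(h',Z')$ equals
$$
\sum_i\mathbb E\Big[u_i''\cdot\big(\langle\hat a_i,h'\rangle+\langle Z'\hat a_i,\xi\rangle\big)^2\Big]+\operatorname{tr}\big[(Z^{-1}Z')^2\big].
$$
The trace lies between $\frac12\|Z'\|_F^2$ and $2\|Z'\|_F^2$. By the preceding bounds,
$$
\tfrac14|h'|^2\le\sum_i\bar w_i\langle\hat a_i,h'\rangle^2\le3|h'|^2,\qquad\sum_i\mathbb E\big[u_i''\langle Z'\hat a_i,\xi\rangle^2\big]\le O(l)\|Z'\|_F^2 .
$$
Apply $\varsigma(a^2/2-b^2)\le(a+b)^2\le2a^2+2b^2$, with $\varsigma$ a small multiple of $1/l$. This shows that the spectrum of $\nabla^2\Psi$ lies in $[c_3/l,\,l/c_3]$ on the ball, for an absolute constant $c_3>0$.

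Gaussian integration by parts gives $\nabla_Z\Psi=\frac12(XZ+ZX)$, where $X=\bar H-Z^{-2}$. In particular, $\nabla\Psi(0,I)=\operatorname{res}_t(x,V)$. The residual of $(x+Vh,VZ)$ is $(Z\nabla_h\Psi,\,ZXZ)$. Computing in an eigenbasis of $Z$ shows that its norm is at most $2|\nabla\Psi(h,Z)|$.

Run gradient descent on $\Psi$ from $(0,I)$ with step $c_3/l$. Each gradient takes one pass and involves only univariate Gaussian integrals. Inside the ball, each step multiplies the gradient norm by at most $1-c_3^2/l^2$. So the total displacement is at most $3\eta l/c_3$, which is at most $\varrho$ for small $c_1$. By induction, the iterates stay in the ball.

After $O(l^2)$ steps, the residual is at most $\eta$. The limit $(h,Z)$ gives a pair $(x_t,V_t)$ with zero residual and $|x-x_t|=|V_tZ^{-1}h|\le\|V_t\|_F$. This proves the claim.

*Step 3: following the path.* Let $X_t=x_t+V_t\xi$. Zero residual and integration by parts give
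$$
d=\mathbb E\langle\nabla U_t(X_t),X_t-x^\circ\rangle\ge\Big(\frac t\Gamma+\frac12\Big)\mathbb E|X_t-x^\circ|^2-\frac12 .
$$
We also have $\mathbb E|X_t-x^\circ|^2=|x_t-x^\circ|^2+\|V_t\|_F^2$. Thus every pair $(x,V)$ with residual at most $\eta$ satisfies
$$
|x-x^\circ|^2\le\frac{6d}{1+2t/\Gamma}.\tag{A.17}
$$
In particular, $|x|=O(\sqrt d)$. Moreover, $V^\top V\preceq2I$, because $\nabla^2U_t\succeq I$. The identity
$$
\operatorname{res}_{(1+s)t}(x,V)=(1+s)\operatorname{res}_t(x,V)-s\,(V^\top x,\ V^\top V-I)
$$
shows that the residual stays below $3\eta$ when $s$ is a small multiple of $\eta/\sqrt d$. We can then recenter.

The pair $(0,I)$ has residual at most $3t\Gamma\sqrt d$, so we start at $t=\eta/(3\Gamma\sqrt d)$. By (A.17), we may stop once $t\ge3d\Gamma^7/\theta^2$. This takes $O(\sqrt d\,l^2\log(d\Gamma))$ increases of $t$, with $O(l^2)$ passes each. ∎

### A.6 Proofs of Theorems 3.3 and 3.5

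By Lemma 3.1, the sizes $\tau_k=MR_k$ are bounded by a decreasing geometric sequence that starts at $\kappa$. Iterations with $\tau_k\le\theta$ take $O(1)$ passes each, by (A.2). They contribute $O(\log(2+R/\varepsilon))$ passes in total. There are $O(\log(2+\kappa))$ other iterations.

For Theorem 3.3, apply Proposition 3.2 to these other iterations. Those with $\tau_k\le r$ have $T=1$ and cost $O(\log(2+\kappa))$ expected passes each. The rest cost $O((\tau_k/r)^{2/3}\log^2(2+\kappa))$ each, and these costs are dominated by a geometric series. This proves Theorem 3.3.

For Theorem 3.5, suppose first that $d\le\kappa$. Using Proposition 3.4, the other iterations take $O(\sqrt d\log^6(2+\kappa))$ passes in total. In this case $\sqrt d\le\sqrt\kappa\le\kappa^{2/3}d^{-1/6}$, so both bounds hold.

Now suppose that $d>\kappa$. Apply Theorem 3.3 with $r=(d/\ln2d)^{1/4}\ge1$. The memory is $O(d^2)$. Since $dr^8=O(d^3)$, each pass costs $\tilde O(nd^2)$ operations. Finally, $1+\kappa^{2/3}d^{-1/6}\le2\sqrt d$, and
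$$
\Big(\frac\kappa r\Big)^{2/3}=\frac{\kappa^{2/3}(\ln2d)^{1/6}}{d^{1/6}}=\sqrt\kappa\,\Big(\frac{\kappa\ln2d}d\Big)^{1/6}=O\big(\sqrt\kappa\,\log^{1/6}(2+\kappa)\big).
$$
Both bounds follow. ∎

### A.7 Proof of Corollary 3.6

Let $\xi\sim\mathcal N(0,\sigma^2B^{-1})$ with the stated $\sigma$, and let $x$ be any fixed point with $\|x-x_f^\star\|\le\varepsilon$. Theorem 3.3 of Doikov and Koloskova (2026) shows that the laws of $x+\xi$ and $x_f^\star+\xi$ satisfy both inequalities in (1). It also shows that $\mathbb E\|x+\xi-x_f^\star\|\le(\varepsilon^2+\sigma^2d)^{1/2}$, which equals $\epsilon$ for our parameters.

When started at $x_f^\star$, Algorithm 1 has $g_0=0$ and returns $x_f^\star+\xi$. When started at $x_F^\star$, it stops almost surely at a point within $\varepsilon$ of $x_f^\star$, and this point is independent of $\xi$. Conditioning on that point and averaging gives (1) and (2). The number of passes follows from (9). ∎
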